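# A short proof of the limit theory for covariate-adjusted Fisher randomization tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Ding (2021) found the limiting sampling distributions, and the almost sure limits of the randomization distributions, of twelve regression-based test statistics under complete randomization. We give a short, self-contained proof of the whole result. One exact identity compares the weights of a least squares coefficient with those of the difference in means, and handles all four estimators and all eight standard errors together. One coupling with independent coin flips supplies both a scalar central limit theorem and a strong law. The proof needs no exponential inequality, partitioned inverse, or earlier result on regression adjustment. It also weakens the assumptions: uniformly integrable squares replace all the fourth-moment conditions, and the convergence remains almost sure.

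## 1. Randomization tests with regression-based statistics

The randomization test of Fisher (1935), or FRT, is exact for any statistic when the treatment affects no unit. When only the average effect is zero, its level depends on the statistic. Studentization restores the level asymptotically for independent samples (Janssen 1997; Chung and Romano 2013) and for finite populations (Ding and Dasgupta 2018; Wu and Ding 2021).

Zhao and Ding (2021) settled the corresponding question with covariates. They considered the estimators of Neyman (1923), Rosenbaum (2002), Fisher (1935), and Lin (2013), each used alone, divided by its classic standard error, or divided by its robust standard error. Their main result, stated as their Theorems 1–4, gives the sampling and randomization limits of all twelve statistics. Some of the sampling limits go back to Freedman (2008) and Lin (2013).

Their proof draws on several sources. It uses the vector central limit theorem of Li and Ding (2017), the unadjusted case from Ding and Dasgupta (2018), and a strong law derived from an exponential inequality (Bloniarz et al. 2016; Wu and Ding 2021). It treats the analysis of covariance by block-matrix calculations and the Frisch–Waugh–Lovell theorem for standard errors (Ding 2021). For Lin's robust standard error, it invokes Li and Ding (2020, Theorem 8).

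Related work covers parts of the statement. Cohen and Fogarty (2022) and Wang and Chan (2026) treat broad classes of adjusted estimators under fourth-moment conditions, with randomization distributions converging in probability. Chen et al. (2026) obtain sampling limits for the difference in means and Lin's estimator under vanishing leverage, even with heavy tails, using a Neyman-type variance estimator.

We prove the full statement in three steps.

1. An exact identity shows that every regression weights the units almost as the difference in means does. This reduces the estimators and both kinds of standard errors to their two-sample versions.
2. A coupling gives asymptotic normality of one scalar sum and almost sure convergence of the second moments within each arm.
3. The randomization limits follow by applying the sampling result to the observed outcomes.

The tools are classical. The identity is the calibration form of regression weights (Deville and Särndal 1992), and Chattopadhyay and Zubizarreta (2023) give such weights for treatment effect regressions. The coupling is due to Hájek (1960), with recent uses in Chen et al. (2026) and Tian et al. (2026). The third step is the device of Wu and Ding (2021) and Zhao and Ding (2021). Our contribution is to replace the separate analyses by one uniform bound on the weights, and to replace the exponential inequality and extra moments by a truncation.

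For $a,b\in\mathbb R^N$, write $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$, $\|a\|=\langle a,a\rangle^{1/2}$, and $\|a\|_\infty=\max_i|a_i|$, and let $ab$ be the entrywise product. For vectors of fixed dimension, $|\cdot|$ is the Euclidean norm. The symbol $\rightsquigarrow$ denotes convergence in distribution.

## 2. Basic setup

### 2.1. Potential outcomes and the two distributions of a statistic

Unit $i=1,\dots,N$ has fixed potential outcomes $Y_i(0),Y_i(1)$ and covariates $x_i\in\mathbb R^J$, with $J$ fixed and $\sum_i x_i=0$. Let $X$ have rows $x_i^{\mathrm T}$. Let $\bar Y(z)$ be the mean of $Y_i(z)$, and let $\tau=\bar Y(1)-\bar Y(0)$.

Under complete randomization, $Z$ is uniform over the binary vectors with $N_1$ ones and $N_0=N-N_1$ zeros. Put $p_z=N_z/N$. We observe $Y_i=Y_i(Z_i)$. Let $\hat Y$ be the mean of the $Y_i$, and let $\hat x(z)$ be the mean of the $x_i$ in arm $z$.

The *sampling distribution* of a statistic $T=T(Z,Y,X)$ is its law under this design. Its *randomization distribution* is the law, given $Z$, of $T^\pi=T(Z_\pi,Y,X)$, where $Z_\pi$ is a uniformly random permutation of $Z$ and $Y$ is held fixed. The two-sided FRT reports $p_{\rm FRT}=P(|T^\pi|\ge|T|\mid Z)$.

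### 2.2. Four regressions and one identity

Let $\hat\gamma=(X^{\mathrm T}X)^{-1}X^{\mathrm T}Y$, and let $e_i=Y_i-\hat Y-x_i^{\mathrm T}\hat\gamma$ be the residuals from regressing $Y_i$ on $(1,x_i)$. Table 1 lists four least squares fits. In each, $\hat\tau_*$ is the coefficient of $Z_i$, with classic standard error $\hat{\rm se}_*$ and robust standard error $\tilde{\rm se}_*$.

**Table 1.** The four fits.

| $*$ | response $y_i$ | regressors | equivalent regressors $D_i$ |
|---|---|---|---|
| N (Neyman) | $Y_i$ | $1,\ Z_i$ | $Z_i,\ 1-Z_i$ |
| R (Rosenbaum) | $e_i$ | $1,\ Z_i$ | $Z_i,\ 1-Z_i$ |
| F (Fisher) | $Y_i$ | $1,\ Z_i,\ x_i$ | $Z_i,\ 1-Z_i,\ x_i$ |
| L (Lin) | $Y_i$ | $1,\ Z_i,\ x_i,\ Z_ix_i$ | $Z_i,\ 1-Z_i,\ Z_ix_i,\ (1-Z_i)x_i$ |

We drop $*$ when it is fixed. Let $D$ be the $N\times q$ matrix with rows $D_i^{\mathrm T}$, and let $\hat\theta$ and $r$ be the coefficients and residuals from regressing $y$ on $D$. Reparametrizing a fit changes neither an estimated contrast nor its standard errors. Thus, with $k=(1,-1,0,\dots,0)^{\mathrm T}$,

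$$
\hat\tau=k^{\mathrm T}\hat\theta,\qquad
\hat{\rm se}^2=\frac{\sum_i r_i^2}{N-q}\,k^{\mathrm T}(D^{\mathrm T}D)^{-1}k,\qquad
\tilde{\rm se}^2=\sum_i\{k^{\mathrm T}(D^{\mathrm T}D)^{-1}D_i\}^2r_i^2 .
\tag{1}
$$

A statistic may be given any value when $D^{\mathrm T}D$ is singular or its denominator is zero. The proof shows that these events have vanishing probability.

Define

$$
d_i=\frac{Z_i}{p_1}-\frac{1-Z_i}{p_0},\qquad G=N^{-1}D^{\mathrm T}D,\qquad w=DG^{-1}k,\qquad m=N^{-1}D^{\mathrm T}d-k .
$$

The difference in means of $y$ is $\langle d,y\rangle$, whereas $\hat\tau=\langle w,y\rangle$. The vector $m$ measures covariate imbalance. Its first two entries are zero. Its other entries are those of $\hat x(1)-\hat x(0)$ for F, and those of $\hat x(1)$ and $-\hat x(0)$ for L.

**Proposition 1.** Suppose $G$ is invertible and $N>q$. For any decomposition $y=D\theta+\eta$, put $s=N^{-1}D^{\mathrm T}\eta$. Then

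$$
w=d-DG^{-1}m,\qquad r=\eta-DG^{-1}s,
\tag{2}
$$

and

$$
\hat\tau-k^{\mathrm T}\theta=\langle d,\eta\rangle-m^{\mathrm T}G^{-1}s,\qquad
N\hat{\rm se}^2=\frac{N}{N-q}\|w\|^2\|r\|^2,\qquad
N\tilde{\rm se}^2=\|wr\|^2 .
\tag{3}
$$

Randomization makes $m$ of order $N^{-1/2}$, and our assumptions will make every row of $D$ of smaller order than $N^{1/2}$. Hence $w$ is close to $d$ at every unit. The residuals then need to be controlled only in mean square, even for the robust standard error.

## 3. Asymptotic theory for the twelve statistics

### 3.1. Sampling and randomization limits

Let $S_x^2=(N-1)^{-1}X^{\mathrm T}X$. Let $\gamma_z$ be the slope from regressing $Y_i(z)$ on $(1,x_i)$ over all $N$ units, and put $\gamma=p_1\gamma_1+p_0\gamma_0$. With $g_{*z}$ as in Table 2, define the adjusted potential outcomes

$$
u_{*i}(z)=Y_i(z)-\bar Y(z)-x_i^{\mathrm T}g_{*z},
$$

which have mean zero. Let $\sigma_{*z}^2$ and $\Delta_*$ be the finite-population variances of $u_{*i}(z)$ and of $u_{*i}(1)-u_{*i}(0)$.

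**Table 2.** Population slopes, and the corresponding notation of Zhao and Ding (2021).

| $*$ | $g_{*z}$ | $u_{*i}(z)$ | $\sigma^2_{*z}$ | $\Delta_*$ |
|---|---|---|---|---|
| N | $0$ | $Y_i(z)-\bar Y(z)$ | $S_z^2$ | $S_\tau^2$ |
| R, F | $\gamma$ | $a_i(z)$ | $S_{a(z)}^2$ | $S_\tau^2$ |
| L | $\gamma_z$ | $b_i(z)$ | $S_{b(z)}^2$ | $S_\xi^2$ |

Consider a sequence of populations indexed by $N$, and put $V_i=(1,x_i^{\mathrm T},Y_i(0),Y_i(1))^{\mathrm T}$. Call a deterministic array $(c_i)_{i\le N}$ *uniformly integrable* if

$$
\lim_{t\to\infty}\ \limsup_{N\to\infty}\ N^{-1}\sum_i|c_i|\,1(|c_i|>t)=0 .
$$

**Condition 1.** As $N\to\infty$:

(i) $p_1$ converges to a point of $(0,1)$;

(ii) $N^{-1}\sum_iV_iV_i^{\mathrm T}$ converges to a finite matrix $M$, the limit of $S_x^2$ is positive definite, and the limits of $\sigma^2_{{\rm L}0}$ and $\sigma^2_{{\rm L}1}$ are positive;

(iii) the array $(|V_i|^2)$ is uniformly integrable.

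Zhao and Ding (2021, Condition 1) assume (i) and (ii), bounded fourth moments of $Y_i(z)$ and $x_i$, and further moment conditions on the products $x_iY_i(z)$. Their condition implies ours because $|V_i|^2\,1(|V_i|^2>t)\le|V_i|^4/t$. Ours is strictly weaker: it allows, for example, one outcome of size $N^{1/3}$.

Under Condition 1, the quantities $p_z,\bar Y(z),\tau,S_x^2,\gamma_z,\sigma^2_{*z},\Delta_*$ all converge. In expressions for limits, these symbols denote their limiting values. Estimators are always centered at the finite-$N$ value of $\tau$. Define

$$
v_*^{\rm cl}=\frac{\sigma_{*1}^2}{p_0}+\frac{\sigma_{*0}^2}{p_1},\qquad
v_*^{\rm rb}=\frac{\sigma_{*1}^2}{p_1}+\frac{\sigma_{*0}^2}{p_0},\qquad
v_*=v_*^{\rm rb}-\Delta_*,
$$

$$
v_{{\rm N}0}=v_{\rm N}^{\rm cl}+\tau^2,\qquad
v_{{\rm R}0}=v_{{\rm F}0}=v_{{\rm L}0}=v_{\rm R}^{\rm cl}+\tau^2 .
$$

Least squares gives $\sigma^2_{*z}\ge\sigma^2_{{\rm L}z}$, so $v_*^{\rm cl}$, $v_*^{\rm rb}$, and $v_{*0}$ are positive. We allow $v_*=0$ and read $\mathcal N(0,0)$ as a point mass. The phrase "$P_Z$-a.s." means for almost every sequence of assignments, under any joint law of the assignments across $N$.

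**Theorem 1.** Under complete randomization and Condition 1, the following hold for $*={\rm N,R,F,L}$.

(a) $\sqrt N(\hat\tau_*-\tau)\rightsquigarrow\mathcal N(0,v_*)$, and $\sqrt N\hat\tau_*^\pi\rightsquigarrow\mathcal N(0,v_{*0})$ $P_Z$-a.s.

(b) $(\hat\tau_*-\tau)/\hat{\rm se}_*\rightsquigarrow\mathcal N(0,v_*/v_*^{\rm cl})$, and $(\hat\tau_*/\hat{\rm se}_*)^\pi\rightsquigarrow\mathcal N(0,1)$ $P_Z$-a.s.

(c) $(\hat\tau_*-\tau)/\tilde{\rm se}_*\rightsquigarrow\mathcal N(0,v_*/v_*^{\rm rb})$ with $v_*/v_*^{\rm rb}\le1$, and $(\hat\tau_*/\tilde{\rm se}_*)^\pi\rightsquigarrow\mathcal N(0,1)$ $P_Z$-a.s.

The cases N, R, F, and L contain Theorems 1, 2, 3, and 4 of Zhao and Ding (2021), respectively. Their constants are $c_*'=v_*/v_*^{\rm cl}$ and $c_*=v_*/v_*^{\rm rb}$. They attribute their extra moment conditions to the almost sure form of the conclusion. Theorem 1 keeps that form without those conditions.

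### 3.2. Validity for testing $\tau=0$

Call a statistic *proper* if $\lim_N P(p_{\rm FRT}\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$ and every sequence of populations with $\tau=0$ that satisfies Condition 1. Theorem 1 recovers Corollary 1 of Zhao and Ding (2021).

**Corollary 1.** Under complete randomization, the four statistics $\hat\tau_*/\tilde{\rm se}_*$ are proper, and the other eight are not.

## 4. Discussion

Two observations keep the proof short. First, the matrix $G^{-1}$ enters (2) and (3) only through error terms. It has to be bounded but never has to be computed, so the interacted regression takes no more work than the others.

Second, almost sure convergence is needed only for the second moments within each arm. The tails of these moments are fixed features of the population, so one bound controls them under every assignment. The standard errors need only converge in probability.

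We have treated complete randomization. The extensions of Zhao and Ding (2021) to other designs and to super-populations are outside the scope of this paper.

## References

Bloniarz, A., Liu, H., Zhang, C.-H., Sekhon, J., and Yu, B. (2016). Lasso adjustments of treatment effect estimates in randomized experiments. *Proc. Natl. Acad. Sci. USA*, 113:7383–7390.

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika*, 110:615–629.

Chen, X., Kiesel, J. W., and Woody, J. R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.*, 41:484–507.

Cohen, P. L. and Fogarty, C. B. (2022). Gaussian prepivoting for finite population causal inference. *J. R. Stat. Soc. B*, 84:295–320.

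Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.*, 87:376–382.

Ding, P. (2021). The Frisch–Waugh–Lovell theorem for standard errors. *Statist. Probab. Lett.*, 168:108945.

Ding, P. and Dasgupta, T. (2018). A randomization-based perspective on analysis of variance: a test statistic robust to treatment effect heterogeneity. *Biometrika*, 105:45–56.

Erdős, P. and Rényi, A. (1959). On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 4:49–61.

Fisher, R. A. (1935). *The Design of Experiments*. Oliver and Boyd.

Freedman, D. A. (2008). On regression adjustments to experimental data. *Adv. Appl. Math.*, 40:180–193.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5:361–374.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.*, 36:9–21.

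Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.*, 112:1759–1769.

Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. *J. R. Stat. Soc. B*, 82:241–268.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Ann. Appl. Stat.*, 7:295–318.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statist. Sci.*, 5:465–472, 1990.

Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. *Statist. Sci.*, 17:286–327.

Tian, P., Liu, J., Shi, L., and Ding, P. (2026). Causal inference in two-sided randomization designs: factorial regression, two-way clustering, and covariate adjustment. arXiv:2609.22761.

Wang, R. and Chan, K. C. G. (2026). Randomization inference with general prediction models. arXiv:2612.20424.

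Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *J. Amer. Statist. Assoc.*, 116:1898–1913.

Zhao, A. and Ding, P. (2021). Covariate-adjusted Fisher randomization tests for the average treatment effect. *J. Econometrics*, 225:278–294. arXiv:2010.14555.

---

# Supplementary Material

Section S1 proves Proposition 1. Section S2 proves the two limit theorems for complete randomization. Section S3 proves Theorem 1 and Corollary 1.

Beyond elementary facts about convergence, such as Slutsky's theorem, we use one outside result. It is the bounded case of Lindeberg's theorem: if the variables in each row of an array are independent, have mean zero, are bounded in absolute value by a constant tending to zero, and have total variance tending to $v\ge0$, then the row sums converge in distribution to $\mathcal N(0,v)$.

## S1. Algebraic facts

*Proof of Proposition 1.* The projection onto the column space of $D$ is $H=N^{-1}DG^{-1}D^{\mathrm T}$. The vector $d$ is a combination of the first two columns of $D$, so

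$$
d=Hd=DG^{-1}(k+m)=w+DG^{-1}m .
$$

Also $r=(I-H)y=(I-H)\eta=\eta-DG^{-1}s$. This proves (2).

Since $\hat\theta-\theta=G^{-1}s$, we have $\hat\tau-k^{\mathrm T}\theta=\langle w,\eta\rangle=\langle d,\eta\rangle-m^{\mathrm T}G^{-1}s$. The other two formulas in (3) follow from (1), because $w_i=Nk^{\mathrm T}(D^{\mathrm T}D)^{-1}D_i$ and $\|w\|^2=Nk^{\mathrm T}(D^{\mathrm T}D)^{-1}k$. ∎

## S2. Two limit theorems from one coupling

Part (b) below is the central limit theorem of Erdős and Rényi (1959), with the proof of Hájek (1960). Part (a) combines the same coupling with Cantelli's fourth-moment argument, applied after truncation.

**Lemma S1.** Assume complete randomization and Condition 1(i). For a deterministic array $c$, let $A_N=N^{-1}\sum_i(Z_i-p_1)c_i$.

(a) If $c$ is uniformly integrable, then $A_N\to0$ $P_Z$-a.s.

(b) If $\sum_ic_i=0$, $\|c\|^2\to\omega<\infty$, and $\|c\|_\infty=o(\sqrt N)$, then $\sqrt NA_N\rightsquigarrow\mathcal N(0,p_1p_0\omega)$.

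*Proof.* Take independent uniform variables $U_1,\dots,U_N$ on $(0,1)$. Realize $Z$ by treating the units with the $N_1$ smallest values, and put $B_i=1(U_i\le p_1)$. The $B_i$ are independent Bernoulli$(p_1)$ variables, and the differences $\delta_i=B_i-Z_i$ are exchangeable. One of the two selected sets contains the other, so

$$
\delta_i\delta_j\ge0,\qquad \sum_i|\delta_i|=\Big|\sum_i(B_i-p_1)\Big| .
\tag{S1}
$$

(a) First suppose that $|c_i|\le t$ for all $i$ and $N$. By (S1),

$$
|A_N|\le\Big|N^{-1}\sum_i(B_i-p_1)c_i\Big|+\Big|N^{-1}\sum_i(B_i-p_1)t\Big| .
$$

An average of $N$ independent mean-zero variables bounded by $t$ has fourth moment at most $\{N+3N(N-1)\}t^4/N^4\le3t^4/N^2$. Hence $EA_N^4\le48t^4/N^2$. This bound involves only the law of $Z$ for each $N$. Under any joint law, therefore, $E\sum_NA_N^4<\infty$, and so $A_N\to0$ almost surely.

For general $c$, apply this to $c_i1(|c_i|\le t)$ for $t=1,2,\dots$. Since $|Z_i-p_1|\le1$, almost surely

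$$
\limsup_N|A_N|\le\limsup_N N^{-1}\sum_i|c_i|\,1(|c_i|>t)\qquad\text{for all }t=1,2,\dots .
$$

Let $t\to\infty$.

(b) By (S1), $E\delta_1\delta_2\ge0$ and $E\delta_1^2=N^{-1}E|\sum_i(B_i-p_1)|\le N^{-1/2}$. Exchangeability and $\sum_{i\ne j}c_ic_j=-\sum_ic_i^2$ give

$$
E\Big(N^{-1/2}\sum_i\delta_ic_i\Big)^2=(E\delta_1^2-E\delta_1\delta_2)\,\|c\|^2\le N^{-1/2}\|c\|^2\to0 .
$$

Thus $\sqrt NA_N=\sum_iN^{-1/2}(B_i-p_1)c_i+o_P(1)$. These summands are independent, have mean zero, are bounded by $N^{-1/2}\|c\|_\infty\to0$, and have total variance $p_1p_0\|c\|^2$. Lindeberg's theorem applies. ∎

## S3. Limits under complete randomization

### S3.1. Core lemmas

Write $u_i=u_{*i}(Z_i)$ for the observed adjusted outcomes, and $u$ or $u_*$ for their vector.

**Lemma S2.** Assume complete randomization and Condition 1.

(a) $\max_i|V_i|=o(\sqrt N)$, and $\hat x(z)=O_P(N^{-1/2})$ for $z=0,1$.

(b) The following limits hold $P_Z$-a.s., for $z=0,1$ and every $*$:

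$$
\frac1N\sum_{i:Z_i=z}V_iV_i^{\mathrm T}\to p_zM,\qquad
\hat Y\to p_1\bar Y(1)+p_0\bar Y(0),\qquad
\hat\gamma\to\gamma,
\tag{S2}
$$

$$
\frac1N\sum_{i:Z_i=z}u_i\to0,\qquad
\frac1N\sum_{i:Z_i=z}u_i^2\to p_z\sigma_{*z}^2,\qquad
\frac1N\sum_{i:Z_i=z}x_iu_i\to p_zS_x^2(\gamma_z-g_{*z}).
\tag{S3}
$$

*Proof.* (a) For every $t>0$,

$$
N^{-1}\max_i|V_i|^2\le t/N+N^{-1}\sum_i|V_i|^2\,1(|V_i|^2>t).
$$

Letting $N\to\infty$ and then $t\to\infty$ gives the first claim. The covariates are centered, so $\hat x(z)=\pm p_z^{-1}N^{-1}\sum_i(Z_i-p_1)x_i$. Lemma S1(b), applied to each coordinate, gives the second claim.

(b) Each entry of $V_iV_i^{\mathrm T}$ is at most $|V_i|^2$ in absolute value, and $1(Z_i=z)-p_z=\pm(Z_i-p_1)$. Lemma S1(a) therefore gives the first limit in (S2).

Within arm $z$, each of $1$, $x_i$, $Y_i$, and $u_i$ is a linear function of $V_i$ with deterministic, convergent coefficients. So the sum over arm $z$ of a product of two of them, divided by $N$, tends to $p_z$ times the limiting population mean of that product. The other limits follow, using $N^{-1}\sum_ix_iY_i(z)\to S_x^2\gamma_z$. ∎

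**Lemma S3.** Assume complete randomization and Condition 1. For every $*$,

$$
\sqrt N(\hat\tau_*-\tau)\rightsquigarrow\mathcal N(0,v_*),\qquad
N\hat{\rm se}_*^2=v_*^{\rm cl}+o_P(1),\qquad
N\tilde{\rm se}_*^2=v_*^{\rm rb}+o_P(1).
$$

*Proof.* **The inputs to Proposition 1.** By definition, $Y_i=\bar Y(Z_i)+x_i^{\mathrm T}g_{*Z_i}+u_i$. For N, F, and L, the first two terms form a linear combination of the regressors $D_i$. For R, the response is

$$
e_i=\{\bar Y(Z_i)-\hat Y\}+u_i-x_i^{\mathrm T}(\hat\gamma-\gamma).
\tag{S4}
$$

In all four cases, therefore,

$$
y=D\theta+\eta,\qquad k^{\mathrm T}\theta=\tau,\qquad \eta=u-X\kappa,
$$

where $\kappa=\hat\gamma-\gamma$ for R and $\kappa=0$ otherwise. We claim that

$$
\kappa=o_P(1),\qquad m=O_P(N^{-1/2}),\qquad G^{-1}=O_P(1),\qquad s=o_P(1).
\tag{S5}
$$

The first two bounds follow directly from Lemma S2.

By (S2), $G$ tends to $\operatorname{diag}(p_1,p_0)$ for N and R, to $\operatorname{diag}(p_1,p_0,S_x^2)$ for F, and to $\operatorname{diag}(p_1,p_0,p_1S_x^2,p_0S_x^2)$ for L. Each limit is positive definite. So $G$ is invertible with probability tending to one, and the third bound holds.

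Finally, $s=N^{-1}D^{\mathrm T}u-(N^{-1}D^{\mathrm T}X)\kappa$, and the second term is $o_P(1)$ by (S2). The first two entries of $N^{-1}D^{\mathrm T}u$ tend to zero by (S3). So do the others, because the vectors $p_zS_x^2(\gamma_z-g_{*z})$, $z=0,1$, sum to zero for F and are both zero for L. This proves (S5).

**The estimator.** By (3), (S5), and Lemma S2(a),

$$
\hat\tau-\tau=\langle d,u\rangle-\{\hat x(1)-\hat x(0)\}^{\mathrm T}\kappa-m^{\mathrm T}G^{-1}s
=\langle d,u\rangle+o_P(N^{-1/2}).
$$

Since $u_i(1)$ and $u_i(0)$ each sum to zero,

$$
\langle d,u\rangle=N^{-1}\sum_i(Z_i-p_1)c_i,\qquad\text{where }c_i=\frac{u_i(1)}{p_1}+\frac{u_i(0)}{p_0}.
$$

Here $\sum_ic_i=0$, and $\|c\|_\infty=o(\sqrt N)$ by Lemma S2(a). The identity

$$
p_1p_0c_i^2=\frac{u_i(1)^2}{p_1}+\frac{u_i(0)^2}{p_0}-\{u_i(1)-u_i(0)\}^2
$$

gives $p_1p_0\|c\|^2\to v_*$. Lemma S1(b) now proves the first assertion.

**The standard errors.** We have $|D_i|\le|V_i|$. By (2), (S5), and Lemma S2(a),

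$$
\|w-d\|_\infty\le\max_i|V_i|\cdot|G^{-1}m|=o_P(1),\qquad
\|r-u\|\le\|X\kappa\|+(s^{\mathrm T}G^{-1}s)^{1/2}=o_P(1).
$$

Since $\|d\|_\infty=O(1)$ and $\|u\|=O_P(1)$, it follows that

$$
\|wr-du\|\le\|w-d\|_\infty\|r\|+\|d\|_\infty\|r-u\|=o_P(1).
$$

We may thus replace $(w,r)$ by $(d,u)$ in the standard errors in (3), at a cost of $o_P(1)$. By (S3), almost surely

$$
\|d\|^2\|u\|^2\to\frac{p_1\sigma_{*1}^2+p_0\sigma_{*0}^2}{p_1p_0}=v_*^{\rm cl},\qquad
\|du\|^2\to\frac{p_1\sigma_{*1}^2}{p_1^2}+\frac{p_0\sigma_{*0}^2}{p_0^2}=v_*^{\rm rb}.
$$

This proves the other two assertions. ∎

### S3.2. Proofs of the main results

*Proof of Theorem 1.* The sampling limits follow from Lemma S3 and Slutsky's theorem. Also $v_*\le v_*^{\rm rb}$, because $\Delta_*\ge0$.

For the randomization limits, fix a sequence of assignments along which (S2) and (S3) hold. Almost every sequence qualifies. Form the now deterministic population with $Y_i'(0)=Y_i'(1)=Y_i$ and the same covariates. The vector $Z_\pi$ is a complete randomization of this population, and it always yields the outcome vector $Y$. Hence the randomization distribution of each statistic is its sampling distribution in the new population. We check that Lemma S3 applies there.

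Condition 1(i) and $S_x^2$ are unchanged. The vectors $V_i'=(1,x_i^{\mathrm T},Y_i,Y_i)^{\mathrm T}$ satisfy $|V_i'|^2\le2|V_i|^2$, which gives (iii). The matrix $N^{-1}\sum_iV_i'V_i'^{\mathrm T}$ converges, because the contribution of each arm converges by (S2). It remains to find the limiting adjusted variances and check that they are positive.

Both slopes in the new population equal $\hat\gamma$. Its adjusted potential outcomes are therefore the same under both treatments: they are $Y_i-\hat Y$ for N, and $e_i$ for R, F, and L. By (S2), $\bar Y(z)-\hat Y=\tau(z-p_1)+o(1)$ and $\hat\gamma-\gamma\to0$. The definition of $u_{\rm N}$ and (S4) then give

$$
\|Y-\hat Y-\{u_{\rm N}+\tau(Z-p_1)\}\|\to0,\qquad
\|e-\{u_{\rm R}+\tau(Z-p_1)\}\|\to0,
$$

where scalars are subtracted entrywise. By (S3), $\langle u_*,Z-p_1\rangle\to0$ and $\|u_*\|^2\to p_1p_0v_*^{\rm cl}$. Since $\|Z-p_1\|^2=p_1p_0$,

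$$
\|Y-\hat Y\|^2\to p_1p_0(v_{\rm N}^{\rm cl}+\tau^2),\qquad
\|e\|^2\to p_1p_0(v_{\rm R}^{\rm cl}+\tau^2).
$$

For every $*$, both adjusted variances in the new population thus tend to $p_1p_0v_{*0}>0$. This completes the check of Condition 1.

In the new population, the average effect and $\Delta_*$ are zero. Its values of $v_*$, $v_*^{\rm cl}$, and $v_*^{\rm rb}$ all equal $(p_1^{-1}+p_0^{-1})p_1p_0v_{*0}=v_{*0}$. Lemma S3 gives $\sqrt N\hat\tau_*^\pi\rightsquigarrow\mathcal N(0,v_{*0})$, and shows that $N(\hat{\rm se}_*^\pi)^2$ and $N(\tilde{\rm se}_*^\pi)^2$ both tend to $v_{*0}$ in probability over $\pi$. Slutsky's theorem gives the two standard normal limits. ∎

*Proof of Corollary 1.* Let $\tau=0$. Rescale each unstudentized statistic by $(N/v_{*0})^{1/2}$, which leaves its $p$-value unchanged. By Theorem 1, each of the twelve statistics then satisfies $T^\pi\rightsquigarrow\mathcal N(0,1)$ $P_Z$-a.s. and $T\rightsquigarrow\mathcal N(0,\rho)$, where $\rho$ is $v_*/v_{*0}$, $v_*/v_*^{\rm cl}$, or $v_*/v_*^{\rm rb}$.

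Convergence to the continuous standard normal distribution function $\Phi$ is uniform, so $p_{\rm FRT}=2\Phi(-|T|)+o(1)$ almost surely. With $\epsilon\sim\mathcal N(0,1)$,

$$
P(p_{\rm FRT}\le\alpha)\to P\{\rho^{1/2}|\epsilon|\ge\Phi^{-1}(1-\alpha/2)\}.
$$

This limit is at most $\alpha$ exactly when $\rho\le1$, which always holds for the four robust statistics.

For the other eight, let $(x_i,Y_i(0))$ take each of the four values $(\pm1,\pm1)$ on $\lfloor N/4\rfloor$ units and equal $(0,0)$ on the rest. Take $Y_i(1)=2Y_i(0)$ and $N_1=\lfloor N/4\rfloor$. Condition 1 holds with $\tau=\gamma_0=\gamma_1=0$. For every $*$, we have $v_*=49/3$ and $v_*^{\rm cl}=v_{*0}=28/3$, so $\rho=7/4>1$. ∎
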